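\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathcal{I}_d}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\begin{abstract}
This paper concerns networks of $N$ discrete-time stochastic switched subsystems whose local barrier certificates satisfy $\max$-type inequalities in expectation. Nejati, Soudjani and Zamani state that such certificates can be composed under the cyclic small-gain condition. We give a counterexample and then prove a replacement theorem for subsystems with \emph{independent} noises. It allows nonlinear gains and bounds the probability that \emph{any} subsystem becomes unsafe. The exact threshold for a common bound on the normalized gains is $a_N^*$, where $a_1^*=1$ and $a_{n+1}^*=a_n^*\exp(-a_n^*/\ee)$. Thus $a_N^*\sim \ee/N$, whereas sum-type composition requires $1/N$. For linear gains with a common self-gain that dominates the input--output gains, we tolerate at least $3/2$ times the all-to-all coupling allowed by sum-type composition. This factor tends to $2$ as the self-gain tends to one, and the limit $2$ is optimal. Our results certify networks that no additive certificate can certify. We also determine the exact worst-case finite-horizon exit probability in two regimes.
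\end{abstract}

\title[Sharp Small-Gain Conditions for Stochastic Barrier Certificates]{Sharp Small-Gain Conditions for Composing Barrier Certificates of Stochastic Switched Systems with Independent Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.}
A direct search for a barrier certificate of a large stochastic network is usually out of reach, so one would like to assemble it from certificates of the subsystems. For switched subsystems with dwell-time, Nejati, Soudjani and Zamani~\cite{NSZ20} introduce local certificates that satisfy $\max$-type inequalities in expectation. Their main result~\cite[Theorem 4.5]{NSZ20} states that a rescaled maximum of these certificates is a barrier certificate of the network if every cycle of gains is a contraction.

This is the rule for deterministic networks~\cite{DRW10}. Its stochastic proof, however, bounds the expectation of a maximum by the maximum of the expectations, and this inequality goes the wrong way. Example~\ref{ex} shows that the statement itself fails. We therefore ask which gains do guarantee safety, and with what probability.

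{\bf Contributions.}
We keep the local certificates of~\cite{NSZ20} and assume that different subsystems have independent noises. We first derive two valid substitutes for the failed inequality. They yield a composition theorem for nonlinear gains (Theorem~\ref{thm:main}), in which the network is unsafe as soon as one subsystem is. We then obtain the following results.
\begin{itemize}
\item For a common bound on the normalized gains, we find the exact threshold $a_N^*$ for every $N$ (Corollary~\ref{cor}). More generally, our condition is necessary and sufficient for all-to-all linear gains whenever each self-gain equals the input--output gain of its subsystem (Theorem~\ref{thm:sharp}).
\item Suppose the gains are linear, a common self-gain $\hat\kappa$ dominates the input--output gains, and $\theta$ is the spectral radius of the all-to-all cross gains. We replace the sum-type condition $\theta<1-\hat\kappa$ by
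\[
\theta<\max\big\{2\hat\kappa\ln(1/\hat\kappa),\ \tfrac32(1-\hat\kappa)\big\}.
\]
The constant $2$ cannot be increased for any $N\ge2$, and no guarantee is possible once $\theta\ge\ee(1-\hat\kappa)$ (Theorems~\ref{thm:lin} and~\ref{thm:sharp}).
\item For linear gains on any strongly connected graph, our condition is strictly weaker than the sum-type one (Theorem~\ref{thm:lin}). For all-to-all linear gains, passing the sum-type threshold requires a non-additive certificate, and is impossible under arbitrarily dependent noises (Theorem~\ref{thm:add}).
\item We give finite-horizon exit bounds that are optimal in two regimes, one for all-to-all coupling of any strength and one for weak coupling on any graph (Theorem~\ref{thm:exit}).
\end{itemize}

{\bf Related Work.}
The $\max$-type rule also appears in~\cite[Theorem 4.4]{ALZ21a}, to which Example~\ref{ex} applies as well. Sum-type and dissipativity-type constructions~\cite{NSZ22,ALZ21b,LF24,ZASL24} use weighted sums of local certificates and are not affected. They are the strongest valid composition rules known to us. Applied to $\max$-type local data with a linear gain matrix, a weighted sum needs spectral radius below one in order to contract. In comparison, we exploit independence to pass this threshold.

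Lemma~\ref{lem:max} is an analogue for maxima of Samuels' problem on sums of independent variables with given means~\cite{Sam66}, which was recently solved by Ling~\cite{Lin26}. Our induction on the largest atom is close in spirit to the recursion of Strack and Westermann~\cite{SW26}. Sharp moment bounds for maxima of identically distributed variables are given by Papadatos~\cite{Pap18}. Our extremal variables are not identically distributed, even when their means agree. Separately concave functions with prescribed boundary values arise in optimal switching among Brownian motions~\cite{MSV90,Van92}. The function in~\eqref{Phi} is of this kind, and its form resembles Whittle's formula for bandits~\cite{Whi80}. The dependent noise in Theorem~\ref{thm:add} follows the idea of maximal dependence of Lai and Robbins~\cite{LR76}. Our proofs do not rely on the results of these works.

\section{Discrete-Time Stochastic Switched Systems}

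\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm, $|v|_1=\sum_i|v_i|$, and $r_+=\max\{r,0\}$. The symbols $\vee$ and $\wedge$ denote entrywise maximum and minimum. The all-ones vector is $\one$, the $j$th unit vector is $\mathbf e_j$, the identity function is $\Id$, and $\spr$ is the spectral radius. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\R_{\ge0}$. The least concave majorant of $f:\R_{\ge0}\to\R_{\ge0}$ is $\cav f$. By Carath\'eodory's theorem, $\cav f(m)$ is the supremum of $\E f(Y)$ over all $Y\ge0$ with mean $m$ and at most two values. All sets and maps are Borel measurable.

\subsection{Networks of Switched Subsystems}
We consider $N\ge2$ subsystems
\[
x_i(k+1)=f^i_{p_i(k)}\big(x_i(k),w_i(k),\varsigma_i(k)\big),\qquad w_i=[h_{ji}(x_j)]_{j\ne i},
\]
with states $x_i\in X_i$, modes $p_i$ in finite sets $P_i$, and output maps $h_i=[h_{i1};\dots;h_{iN}]$. We write $j\to i$ if $j\ne i$ and $h_{ji}\not\equiv0$. The network is \emph{fully connected} if $j\to i$ for all $j\neq i$. The noise vectors $[\varsigma_1(k);\dots;\varsigma_N(k)]$ are i.i.d.\ in $k$. Unless stated otherwise, the following is in force.

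\begin{assumption}\label{ass:ind}
The noises $\varsigma_1(k),\dots,\varsigma_N(k)$ are mutually independent.
\end{assumption}

\subsection{Augmented Systems}
As in~\cite{NSZ20}, a dwell-time $k_{d_i}\ge1$ is encoded in the augmented state
\[
z_i=(x_i,p_i,l_i)\in\X_i=X_i\times P_i\times\{0,\dots,k_{d_i}-1\}.
\]
Primes denote successors. Keeping the mode gives $l_i'=\min\{l_i+1,k_{d_i}-1\}$. Changing it is admissible only if $l_i=k_{d_i}-1$, and gives $l_i'=0$.

Given initial and unsafe sets $X_{0i},X_{1i}\subseteq X_i$, let $\X_{0i}=X_{0i}\times P_i\times\{0\}$ and $\X_{1i}=\{z_i:x_i\in X_{1i}\}$. For the network state $z=(z_1,\dots,z_N)$ put
\[
\X_0=\prod_i\X_{0i},\qquad \X_1^\cap=\prod_i\X_{1i},\qquad \X_1^\cup=\{z:z_i\in\X_{1i}\text{ for some }i\}.
\]
The proof in~\cite{NSZ20} treats $\X_1^\cap$. Our guarantees concern the larger set $\X_1^\cup$, while our counterexamples reach $\X_1^\cap$.

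\section{Augmented Control (Pseudo-)Barrier Certificates}

We recall two notions from~\cite{NSZ20}, with the switching policies made explicit.

\begin{definition}\label{def:apbc}
A function $\B_i:\X_i\to\R_{\ge0}$ is an augmented control pseudo-barrier certificate (APBC) with data $\alpha_i\in\mathcal K_\infty$, $\rho_i\in\mathcal K_\infty\cup\{0\}$, $\kappa_i\in(0,1)$, $\gamma_i,\psi_i\ge0$ and $\lambda_i>0$ if
\[
\B_i(z_i)\ge\alpha_i(\|h_i(x_i)\|)\text{ on }\X_i,\qquad \B_i\le\gamma_i\text{ on }\X_{0i},\qquad \B_i\ge\lambda_i\text{ on }\X_{1i},
\]
and some admissible policy $z_i\mapsto p_i'$ ensures, for all $z_i$ and $w_i$,
\[
\E[\B_i(z_i')\mid z_i,w_i]\le\max\{\kappa_i\B_i(z_i),\rho_i(\|w_i\|),\psi_i\}.
\]
\end{definition}

From now on the network runs under these decentralized policies.

\begin{definition}
A function $\B\ge0$ of $z$ is an augmented control barrier certificate (ABC) for an unsafe set $\X_1$ if $\B\le\gamma$ on $\X_0$, $\B\ge\lambda$ on $\X_1$, and $\E[\B(z')\mid z]\le\max\{\kappa\B(z),\psi\}$ for all $z$, where $\gamma<\lambda$, $\kappa\in(0,1)$ and $\psi\ge0$.
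\end{definition}

The next bound is classical~\cite{Kus67}. It follows by stopping the supermartingale $\B(z(k))-k\bar\psi$, and does not need Assumption~\ref{ass:ind}.

\begin{lemma}\label{lem:kus}
Let $\B\ge0$ satisfy $\B\le\gamma$ on $\X_0$, $\B\ge\lambda>0$ on $\X_1$, and $\E[\B(z')\mid z]\le\B(z)+\bar\psi$ with $\bar\psi\ge0$. Starting in $\X_0$, the probability of reaching $\X_1$ by time $T$ is at most $(\gamma+T\bar\psi)/\lambda$.
\end{lemma}

\begin{example}\label{ex}
Take two single-mode subsystems on $\R_{\ge0}$, with $w_1=x_2$, $w_2=x_1$ and
\[
x_1'=0.9\max\{x_1,w_1\},\qquad x_2'=1.8\,\varsigma_2\max\{x_2,w_2\},
\]
where $\varsigma_2$ is uniform on $\{0,1\}$. Let $X_{0i}=\{\gamma\}$ and $X_{1i}=[\lambda,\infty)$ with $0<\gamma<\lambda$. Then $\B_i=x_i$ is an APBC with $\alpha_i=\Id$, $\rho_i=0.9\,\Id$, $\kappa_i=0.9$ and $\psi_i=0$.

All hypotheses of~\cite[Theorem 4.5]{NSZ20} hold with identity scalings. That theorem would make $\|x\|$ an ABC and bound the exit probability by $\gamma/\lambda$. However, $\E[\|x'\|\mid x]=1.35\|x\|$. Moreover, $\ln\|x(k)\|$ is a random walk with drift $\frac12\ln1.62>0$, and $\varsigma_2(k)=1$ infinitely often. Hence $\X_1^\cap$ is reached almost surely.
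\end{example}

\section{Compositional Construction of ABC}

Fix convex scalings $\sigma_i\in\mathcal K_\infty$ and put $V_i=\sigma_i^{-1}\circ\B_i$. Let $\tilde\gamma_i,\tilde\lambda_i,\tilde\psi_i$ be the images of $\gamma_i,\lambda_i,\psi_i$ under $\sigma_i^{-1}$, and let $\lambda_*=\min_i\tilde\lambda_i$. For all $i,j$ define $\eta_{ij}=\sigma_i^{-1}\circ\rho_i\circ\alpha_j^{-1}\circ\sigma_j$. The \emph{normalized gains} are
\[
\kappa_{ij}(r)=\begin{cases}\sigma_i^{-1}(\kappa_i\sigma_i(r)),&j=i,\\ \eta_{ij}(r),&j\to i,\\ 0,&\text{otherwise.}\end{cases}
\]
We have $\|w_i\|\le\max_{j\to i}\alpha_j^{-1}(\B_j(z_j))$. Jensen's inequality for the scalar concave function $\sigma_i^{-1}$ therefore gives
\begin{equation}\label{drift}
\E[V_i(z_i')\mid z]\le\Gamma_i(V(z)),\qquad \Gamma_i(v):=\tilde\psi_i\vee\max_j\kappa_{ij}(v_j).
\end{equation}
By Assumption~\ref{ass:ind}, the variables $V_i(z_i')$ are independent given $z$.

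\subsection{Two Aggregation Inequalities}
Given $m\in\R^N_{\ge0}$, sort its entries so that $m_1\ge\dots\ge m_N$. For a nondecreasing $\phi:\R_{\ge0}\to\R_{\ge0}$ define
\[
H_0=\phi(0),\qquad H_n=\cav(\phi\vee H_{n-1})(m_n),\qquad \HH_\phi(m)=H_N.
\]
For $s\in[0,1)$ define $G_s(0)=0$, and otherwise $G_s(m)=\tau_N$, where $\tau_1=m_1$ and
\begin{equation}\label{G}
\tau_n=\begin{cases}\tau_{n-1}\big(1+s(1-s)^{(1-s)/s}\,m_n/\tau_{n-1}\big)^{1/s},&s>0,\\[1mm] \tau_{n-1}\exp\big(m_n/(\ee\tau_{n-1})\big),&s=0.\end{cases}
\end{equation}
Each $G_s$ is homogeneous of degree one, and $G_s(m)\to G_0(m)$ as $s\downarrow0$. Since $1+r/\ee\le\exp(r/\ee)\le1+0.445\,r$ on $[0,1]$,
\begin{equation}\label{Gbounds}
m_1+\frac1\ee\sum_{n\ge2}m_n\le G_0(m)\le m_1+0.445\sum_{n\ge2}m_n.
\end{equation}

The first lemma gives the exact cost of exchanging expectation and maximum.

\begin{lemma}\label{lem:max}
Let $\phi\ge0$ be nondecreasing and bounded, or let $\phi(y)=y^s$ with $s\in(0,1)$. Then
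\[
\sup\E\,\phi\big(\max_iY_i\big)=\HH_\phi(m),
\]
where the supremum is over independent $Y_i\ge0$ with $\E Y_i\le m_i$. Variables with at most two values give the same supremum. For $\phi(y)=y^s$ one has $\HH_\phi(m)=G_s(m)^s$.
\end{lemma}

Alternatively, one can replace the maximum by a function for which Jensen's inequality does hold. Put $\Pi(v)=\prod_i(1-v_i)_+$ and, for $s\in(0,1)$,
\begin{equation}\label{Phi}
\Phi_s(v)=s(1-s)\int_0^\infty\big(1-\Pi(v/t)\big)\,t^{s-1}\,dt,\qquad v\in\R^N_{\ge0}.
\end{equation}

\begin{lemma}\label{lem:Phi}
The function $\Phi_s$ is continuous, nondecreasing and homogeneous of degree $s$, and $\Phi_s(r\mathbf e_j)=r^s$. Moreover:
\begin{enumerate}
\item[(i)] $\E\Phi_s(Y)\le\Phi_s(\E Y)$ if $Y\ge0$ has independent integrable entries;
\item[(ii)] $\Phi_s(u\vee v)+\Phi_s(u\wedge v)\le\Phi_s(u)+\Phi_s(v)$;
\item[(iii)] if $M=\|v\|>0$ and $R=|v|_1-M$, then
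\[
M^s\le\Phi_s(v)\le\min\Big\{M^s\Big(1+\frac{s}{2-s}\frac RM\Big),\ \Big(M+\frac{2R}{3-s}\Big)^s\Big\}\le|v|_1^s.
\]
\end{enumerate}
\end{lemma}

Both lemmas are proved in the Appendix.

\subsection{The Composition Theorem}
We can now formulate the small-gain requirement.

\begin{assumption}\label{ass:sg}
For some $s,\bar\kappa\in(0,1)$ and $\bar\psi\ge0$, one of the following holds.
\begin{enumerate}
\item[(R)] $G_s(\Gamma(r\one))^s\le\bar\kappa r^s+\bar\psi$ for all $r\ge0$.
\item[(C)] There is $\hat\kappa$ such that $\kappa_{ii}\le\hat\kappa\,\Id$ for all $i$, and $\Phi_s(c_j(r))\le\bar\kappa r^s+\bar\psi$ for all $j$ and $r\ge0$, where $c_j(r)=[\eta_{ij}(r)]_{i=1}^N\vee\hat\kappa r\mathbf e_j\vee\tilde\psi$.
\item[(V)] $\Phi_s(\Gamma(v))\le\bar\kappa\Phi_s(v)+\bar\psi$ for all $v\in\R^N_{\ge0}$.
\end{enumerate}
\end{assumption}

The row condition (R) and the column condition (C) involve a single real variable, whatever the size of the network. The vector condition (V) can take the interconnection graph into account.

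\begin{theorem}\label{thm:main}
Suppose that every subsystem has an APBC and that Assumptions~\ref{ass:ind} and~\ref{ass:sg} hold. Let $\Psi(v)=\|v\|^s$ in case {\rm(R)}, and $\Psi=\Phi_s$ otherwise. Then
\[
\B(z):=\Psi\big(\sigma_1^{-1}(\B_1(z_1)),\dots,\sigma_N^{-1}(\B_N(z_N))\big)
\]
satisfies $\E[\B(z')\mid z]\le\bar\kappa\B(z)+\bar\psi$. It is an ABC for $\X_1^\cup$ if $\Psi(\tilde\gamma)<\lambda_*^s$. For every initial state in $\X_0$, the probability $\delta_T$ of reaching $\X_1^\cup$ by time $T$ satisfies
\begin{equation}\label{bound}
\delta_T\le\frac{\Psi(\tilde\gamma)+T\bar\psi}{\lambda_*^s}.
\end{equation}
If $\bar\psi=0$, this bound holds over the infinite horizon.
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
The construction of APBCs from multiple mode certificates under a dwell-time condition~\cite[Theorem 5.4]{NSZ20} concerns one subsystem at a time and is not affected by Example~\ref{ex}. Its output can be used directly in Theorem~\ref{thm:main}.
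\end{remark}

\subsection{Linear Gains}
We call the gains \emph{linear} if $\rho_i=\bar\rho_i\chi$ and $\alpha_i=\bar\alpha_i\chi$ for positive constants $\bar\rho_i,\bar\alpha_i$ and a common $\chi\in\mathcal K_\infty$, such as $\chi(r)=r^2$. The gain matrix $K$ has entries $K_{ii}=\kappa_i$, $K_{ij}=\bar\rho_i/\bar\alpha_j$ if $j\to i$, and zero otherwise. Define
\[
g_i=\bar\rho_i/\bar\alpha_i,\qquad a_i=\max\{\kappa_i,g_i\},\qquad \hat\kappa=\max_ia_i.
\]
We call $\kappa_i$ the self-gain and $g_i$ the input--output gain. Let $\theta>0$ be the unique root of $\sum_ig_i/(\theta+g_i)=1$. By~\eqref{scale} below, $\theta$ is the spectral radius of the off-diagonal part of $K$ in the fully connected case.

\begin{theorem}\label{thm:lin}
For linear gains, each of the following conditions implies Assumption~\ref{ass:sg} for some $s\in(0,1)$ and some linear scalings, with $\bar\psi=|\tilde\psi|_1^s$.
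\begin{enumerate}
\item[(a)] $G_0(a_1,\dots,a_N)<1$.
\item[(b)] $\hat\kappa<1$ and $\theta<\max\{2\hat\kappa\ln(1/\hat\kappa),\frac32(1-\hat\kappa)\}$.
\item[(c)] $K\le(1+\varepsilon)K^0$ entrywise, where $K^0$ is any irreducible nonnegative matrix with positive diagonal and $\spr K^0=1$, and $\varepsilon>0$ is a constant depending only on $K^0$.
\end{enumerate}
In cases {\rm(a)} and {\rm(b)}, conditions {\rm(R)} and {\rm(C)} hold, respectively, with
\begin{equation}\label{rates}
\bar\kappa=G_s(a)^s,\qquad 
\bar\kappa=\min\Big\{\hat\kappa^s\Big(1+\frac{s\,\theta}{(2-s)\hat\kappa}\Big),\Big(\hat\kappa+\frac{2\theta}{3-s}\Big)^s\Big\},
\end{equation}
for every $s$ that makes $\bar\kappa<1$.
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
The sum-type condition is $\spr K<1$. Part (c) strictly relaxes it on every strongly connected graph. In a fully connected network it reads $\sum_ia_i<1$ if $\kappa_i=g_i$ for all $i$, which should be compared with (a) and~\eqref{Gbounds}. It reads $\theta<1-\hat\kappa$ if $\kappa_i=\hat\kappa$ for all $i$, which should be compared with (b).
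\end{remark}

\section{Optimality of the Construction}

The obstructions in this section apply to every method that uses only the data of the APBCs.

\begin{definition}
Linear gains are \emph{unsafe} if, for all positive $\gamma_i$ and $\lambda_i$, some fully connected network with independent noises has APBCs with these data and $\psi_i=0$, and reaches $\X_1^\cap$ from $\X_0$ almost surely.
\end{definition}

\begin{theorem}\label{thm:sharp}
Consider linear gains.
\begin{enumerate}
\item[(a)] Let $\kappa_i=g_i$ for all $i$. The gains are unsafe if and only if $G_0(a)\ge1$.
\item[(b)] Let $\kappa_i=\hat\kappa$ for all $i$. The gains are unsafe if $\theta\ge\ee(1-\hat\kappa)$.
\item[(c)] For every $C>2$ there is $\kappa_C<1$, independent of $N$, such that the gains are unsafe whenever $\kappa_i=\hat\kappa\ge\kappa_C$ for all $i$ and $\theta\ge C(1-\hat\kappa)$.
\end{enumerate}
\end{theorem}

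In~\cite{NSZ20} the normalized gains are only required to lie below $\Id$. The next corollary gives the correct constant.

\begin{corollary}\label{cor}
Let $a_1^*=1$ and $a^*_{n+1}=a_n^*\exp(-a_n^*/\ee)$. Suppose the normalized gains, which may be nonlinear, satisfy $\kappa_{ij}\le a\,\Id$ for all $i,j$ with $0<a<a_N^*$. Then {\rm(R)} holds for some $s$ with $\bar\psi=|\tilde\psi|_1^s$, so Theorem~\ref{thm:main} applies. The linear gains $\kappa_i=g_i=a_N^*$ are unsafe. Moreover, $Na_N^*\to\ee$.
\end{corollary}

For $N=2,3,4$ the thresholds are approximately $0.692$, $0.537$ and $0.440$. The sum-type thresholds are $1/2$, $1/3$ and $1/4$. The next result shows that better local certificates cannot close this gap for additive methods.

\begin{theorem}\label{thm:add}
Fix linear gains whose fully connected gain matrix has $\spr K>1$, and fix positive $\gamma_i,\lambda_i$. There are a time $T_0$ and subsystems having APBCs with these data and $\psi_i=0$ such that:
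\begin{enumerate}
\item[(a)] if all subsystems share one noise, $\X_1^\cap$ is reached by time $T_0$ with probability one;
\item[(b)] if the noises are independent, no function $\sum_ib_i(z_i)$ with $b_i\ge0$ yields a bound below one in Lemma~\ref{lem:kus} for any $T\ge T_0$, even for $\X_1=\X_1^\cap$.
\end{enumerate}
\end{theorem}

Finally, we identify the best finite-horizon bound in two regimes. The upper bounds below allow nonlinear gains and do not need Assumption~\ref{ass:sg}.

\begin{theorem}\label{thm:exit}
Suppose that every subsystem has an APBC and that Assumption~\ref{ass:ind} holds.
\begin{enumerate}
\item[(a)] Put $\phi_k(r)=1$ for $r\ge\lambda_*$ and all $k$. For $r<\lambda_*$ put $\phi_0(r)=0$ and $\phi_{k+1}(r)=\HH_{\phi_k}(\Gamma(r\one))$. Then
\[
\delta_T\le\phi_T(\|\tilde\gamma\|).
\]
For linear gains with $\kappa_i=g_i$, $\sigma_i=\bar\alpha_i\Id$ and $\tilde\lambda_i=\lambda_*$ for all $i$, this bound is the supremum of $\delta_T$ over fully connected networks with the given data.
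\item[(b)] Let $\sigma_i=\lambda_i\Id$ and $\gamma_i<\lambda_i$. Suppose that $\sum_i\kappa_{ij}(r)\le r$ for all $j$ and $r\in[0,1]$. Then, for $T\ge1$,
\[
\delta_T\le1-\Pi(\Gamma(\tilde\gamma))\,\Pi(\tilde\psi)^{T-1}.
\]
Equality holds for some network with the same data and the same graph.
\end{enumerate}
\end{theorem}

The results of this section are proved in the Appendix.

\section{Case Study}

Consider a fully connected network of two-mode subsystems on $\R_{\ge0}$,
\[
x_i'=\xi_i\max\{\mu_{p_i}x_i,\ g\|w_i\|\},\qquad w_i=[x_j]_{j\ne i}.
\]
The multiplier $\xi_i\ge0$ is an unknown function of $(z_i,w_i,\varsigma_i)$ with conditional mean at most one. Let $X_{0i}=[0,\gamma]$ and $X_{1i}=[1,\infty)$. Under every admissible policy, $\B_i=x_i$ is an APBC with $\kappa_i=\max\{\mu_1,\mu_2\}$, $g_i=g$ and $\psi_i=0$.

\subsection{A Network of 1000 Slow Subsystems}
Take $N=1000$, $\mu_1=0.9$, $\mu_2=0.8$, $g=0.14/999$ and $\gamma=10^{-6}$. Then $\theta=0.14$ and $\spr K=1.04$, so the sum-type condition fails. With $s=1/2$, formula~\eqref{rates} gives $\bar\kappa\le\sqrt{0.9}\,(1+0.14/2.7)<0.998$. By~\eqref{bound} and Lemma~\ref{lem:Phi}(iii),
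\[
\delta_\infty\le\sqrt{10^{-6}(1+0.8\cdot999)}<0.029.
\]
Thus all subsystems remain safe forever with probability above $97\%$.

\subsection{A Feedback Loop of Two Subsystems}
Take $N=2$ and $\mu_2\le\mu_1=g=0.6$, so that $\spr K=1.2$. Here $G_{1/2}(0.6,0.6)=0.6\,(5/4)^2<1$, and hence $\delta_\infty\le\sqrt\gamma$. If $0.6$ is replaced by $0.7$, the gains become unsafe, since $0.7>a_2^*=\ee^{-1/\ee}$.

\section{Discussion}

The cyclic small-gain condition does not suffice for certificates that decrease only in expectation. Under independent noises, the sum-type condition is nevertheless stronger than necessary, and two explicit non-additive certificates go beyond it. For all-to-all linear gains, our threshold is exact when self-gains equal input--output gains. For a common dominant self-gain $\hat\kappa$, it is asymptotically exact as $\hat\kappa\to1$. For fixed $\hat\kappa$ we have located the critical coupling between $\frac32(1-\hat\kappa)$ and $\ee(1-\hat\kappa)$, but have not determined it in general. The exact threshold on a given sparse graph also remains open.

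\begin{thebibliography}{ZASL24}

\bibitem[ALZ21a]{ALZ21a} M.~Anand, A.~Lavaei, and M.~Zamani. From small-gain theory to compositional construction of barrier certificates for large-scale stochastic systems. arXiv:2101.06916, 2021.

\bibitem[ALZ21b]{ALZ21b} M.~Anand, A.~Lavaei, and M.~Zamani. Compositional synthesis of control barrier certificates for networks of stochastic systems against $\omega$-regular specifications. arXiv:2103.02226, 2021.

\bibitem[DRW10]{DRW10} S.~Dashkovskiy, B.~R\"uffer, and F.~Wirth. Small gain theorems for large scale systems and construction of ISS Lyapunov functions. \emph{SIAM J. Control Optim.}, 48, 2010.

\bibitem[Kus67]{Kus67} H.~J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem[LF24]{LF24} A.~Lavaei and E.~Frazzoli. Scalable synthesis of safety barrier certificates for networks of stochastic switched systems. \emph{IEEE Trans. Automat. Control}, 2024.

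\bibitem[Lin26]{Lin26} Z.~Ling. On Samuels' conjecture. arXiv:2608.18392, 2026.

\bibitem[LR76]{LR76} T.~L. Lai and H.~Robbins. Maximally dependent random variables. \emph{Proc. Natl. Acad. Sci. USA}, 73, 1976.

\bibitem[MSV90]{MSV90} A.~Mandelbaum, L.~A. Shepp, and R.~J. Vanderbei. Optimal switching between a pair of Brownian motions. \emph{Ann. Probab.}, 18:1010--1033, 1990.

\bibitem[NSZ20]{NSZ20} A.~Nejati, S.~Soudjani, and M.~Zamani. Compositional construction of control barrier certificates for large-scale stochastic switched systems. arXiv:2005.01287, 2020.

\bibitem[NSZ22]{NSZ22} A.~Nejati, S.~Soudjani, and M.~Zamani. Compositional construction of control barrier functions for continuous-time stochastic hybrid systems. \emph{Automatica}, 2022. arXiv:2012.07296.

\bibitem[Pap18]{Pap18} N.~Papadatos. Optimal moment inequalities for order statistics from nonnegative random variables. arXiv:1806.05095, 2018.

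\bibitem[Sam66]{Sam66} S.~M. Samuels. On a Chebyshev-type inequality for sums of independent random variables. \emph{Ann. Math. Statist.}, 37, 1966.

\bibitem[SW26]{SW26} P.~Strack and J.~M. Westermann. Sharp tail bounds beyond twice the mean. arXiv:2608.06317, 2026.

\bibitem[Van92]{Van92} R.~J. Vanderbei. Optimal switching among several Brownian motions. \emph{SIAM J. Control Optim.}, 30, 1992.

\bibitem[Whi80]{Whi80} P.~Whittle. Multi-armed bandits and the Gittins index. \emph{J. Roy. Statist. Soc. Ser. B}, 42, 1980.

\bibitem[ZASL24]{ZASL24} M.~Zaker, O.~Akbarzadeh, B.~Samari, and A.~Lavaei. Compositional design of safety controllers for large-scale stochastic hybrid systems. arXiv:2409.10018, 2024.

\end{thebibliography}

\section{Appendix}

\begin{proof}\textbf{(Lemma~\ref{lem:max})}
Order the means decreasingly. Variables with $m_i=0$ affect neither side, so we assume $m_N>0$.

\emph{Step 1: the lower bound.} Choose independent $Y_n$ with at most two values, mean $m_n$, and $\E[\phi(Y_n)\vee H_{n-1}]\ge H_n-\varepsilon$. Let $E_n=\E\phi(\max_{i\le n}Y_i)$ and $E_0=\phi(0)$. Jensen's inequality, conditionally on $Y_n$, gives $E_n\ge\E[\phi(Y_n)\vee E_{n-1}]$. By induction, $E_n\ge H_n-n\varepsilon$.

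\emph{Step 2: reduction of the upper bound to smooth concave $\phi$.} Suppose $\phi$ is bounded. Let $\hat\phi$ equal $\cav\phi$ on $(0,\infty)$, extended continuously to $0$. It is bounded, concave and nondecreasing, and $\hat\phi\ge\phi$. Both functions give $H_1=\hat\phi(m_1)$. For $H\ge\hat\phi(0)$, a concave function majorizes $\phi\vee H$ if and only if it majorizes $\hat\phi\vee H$. Hence $\HH_\phi(m)=\HH_{\hat\phi}(m)$, and it suffices to treat $\hat\phi$.

Both sides of the claim are $1$-Lipschitz in $\phi$ for the uniform norm. Also, $\hat\phi$ is the uniform limit of $\int_0^1\hat\phi(y+\varepsilon t)\omega(t)\,dt+\varepsilon(1-\ee^{-y})$ as $\varepsilon\downarrow0$, where $\omega$ is a smooth density supported in $(0,1)$. We may therefore assume that $\phi$ is continuous on $\R_{\ge0}$ and $C^2$ on $(0,\infty)$, with $\phi'>0>\phi''$.

The intercept $\iota(y)=\phi(y)-y\phi'(y)$ of the tangent at $y$ then has $\iota'(y)=-y\phi''(y)>0$. It tends to $\sup\phi$ as $y\to\infty$, because $y\phi'(y)\le2(\phi(y)-\phi(y/2))\to0$. The function $y^s$, for which $\iota(y)=(1-s)y^s$, has the same properties.

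\emph{Step 3: the recursion.} Put $\beta_1=\phi'(m_1)$, and note that $H_1=\phi(m_1)$. For $n\ge2$ we have inductively $\iota(m_1)<H_{n-1}<\sup\phi$. So there is a unique $y_n>m_1$ with $\iota(y_n)=H_{n-1}$, and it is a $C^1$ function of $H_{n-1}$. Put $\beta_n=\phi'(y_n)$ and $q_n=m_n/y_n\in(0,1)$. The tangent at $y_n$ majorizes $\phi\vee H_{n-1}$ and touches it at $0$ and $y_n$. Therefore
\begin{equation}\label{rec}
H_n=H_{n-1}+\beta_nm_n=(1-q_n)H_{n-1}+q_n\phi(y_n).
\end{equation}
For $\phi(y)=y^s$ and $H_{n-1}=\tau_{n-1}^s$, we get $y_n=\tau_{n-1}(1-s)^{-1/s}$, and~\eqref{rec} becomes~\eqref{G}.

Differentiating~\eqref{rec} gives $\partial H_n/\partial m_n=\beta_n$ and
\[
\partial H_n/\partial H_{n-1}=1+m_n\phi''(y_n)/\iota'(y_n)=1-q_n.
\]
By tangency, for all $n\ge1$ and $b\ge0$,
\begin{equation}\label{tan}
\phi(b)\le H_n+\beta_n(b-m_n).
\end{equation}
Take $b=y_{n+1}$ and use $m_n\ge m_{n+1}$. This gives $\beta_{n+1}y_{n+1}=\phi(y_{n+1})-H_n\le\beta_n(y_{n+1}-m_{n+1})$, that is,
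\begin{equation}\label{slope}
\beta_{n+1}\le(1-q_{n+1})\beta_n.
\end{equation}

\emph{Step 4: coordinate tangents of $\HH_\phi$ majorize $\phi$.} Fix $i$. For $n\ge i$ put $d_n=\partial H_n/\partial m_i$ and $\ell_n(b)=H_n+d_n(b-m_i)$. We have $d_i=\beta_i$ and $d_n=(1-q_n)d_{n-1}$ for $n>i$, so~\eqref{slope} gives $d_n\ge\beta_n$.

We claim that $\ell_n\ge\phi$. For $n=i$ this is~\eqref{tan}. For $n>i$, identity~\eqref{rec} gives
\[
\ell_n=(1-q_n)\ell_{n-1}+q_n\phi(y_n).
\]
By induction and monotonicity of $\phi$, we get $\ell_n\ge\phi$ on $[0,y_n]$. Beyond $y_n$ the inequality persists, since $d_n\ge\phi'(y_n)$ and $\phi$ is concave.

Now let $F(x)$ be the value of $\HH_\phi$ when one mean equals $x>0$ and the others are fixed and positive. The function $F$ is continuous, and it is $C^1$ except possibly where $x$ equals another mean. We have shown that $F'>0$ and $F(x)+F'(x)(b-x)\ge\phi(b)$ away from these points. Hence $\HH_\phi$ is increasing in each mean, and $(F(x)-\phi(b))/(b-x)$ is nondecreasing on $(0,b)$. Comparing its values at $c$ and at $\pi b+(1-\pi)c$ yields
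\begin{equation}\label{bell}
\pi\phi(b)+(1-\pi)F(c)\le F(\pi b+(1-\pi)c),\qquad 0<c<b,\quad 0<\pi<1.
\end{equation}

\emph{Step 5: induction on atoms.} Suppose the $Y_i$ are positive and finitely supported. We prove $\E\phi(\max_iY_i)\le\HH_\phi(\E Y)$ by induction on the total number of atoms. Let $b$ be the largest atom, say of $Y_i$, and let $\pi$ be its probability.

If $\pi=1$, which covers the base case, the left side is $\phi(b)=H_1\le H_N$. Otherwise, condition on $Y_i\ne b$. This preserves independence and removes one atom. With $c=\E[Y_i\mid Y_i\ne b]$, the induction hypothesis and~\eqref{bell} give
\[
\E\phi(\max_jY_j)\le\pi\phi(b)+(1-\pi)F(c)\le F(\E Y_i)=\HH_\phi(\E Y).
\]
For general $Y_i$, consider $(1-1/k)\lfloor k(Y_i\wedge k)\rfloor/k+m_i/k$. These variables are independent, positive and finitely supported. They have means at most $m_i$ and converge to $Y_i$. Monotonicity of $\HH_\phi$ and Fatou's lemma finish the proof.
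\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lem:Phi})}
We have $1-\Pi(v/t)\le\min\{1,|v|_1/t\}$, with equality on the coordinate axes, and
\[
s(1-s)\int_0^\infty\min\{1,r/t\}\,t^{s-1}dt=r^s.
\]
This gives finiteness, continuity and the values on the axes. Monotonicity and homogeneity are immediate.

(i) Independence and convexity of $y\mapsto(1-y/t)_+$ give
\begin{equation}\label{prod}
\E\,\Pi(Y/t)=\prod_i\E(1-Y_i/t)_+\ge\Pi(\E Y/t).
\end{equation}
Now integrate over $t$.

(ii) Let $A=\{i:u_i\ge v_i\}$, and let $\Pi_A$ and $\Pi_{A^c}$ be the partial products. Expanding
\[
\big(\Pi_A(v)-\Pi_A(u)\big)\big(\Pi_{A^c}(u)-\Pi_{A^c}(v)\big)\ge0
\]
gives $\Pi(u\vee v)+\Pi(u\wedge v)\ge\Pi(u)+\Pi(v)$. Apply this to $u/t$ and $v/t$, and integrate.

(iii) The lower bound follows from monotonicity. For the upper bounds assume $v_1=M=1$. Since $\Pi(v/t)\ge(1-1/t)_+(1-R/t)$,
\[
\Phi_s(v)\le1+s(1-s)R\int_1^\infty(1-1/t)\,t^{s-2}dt=1+\frac{sR}{2-s}.
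\]
Next, $\Pi(v/t)$ vanishes for $t\le1$. For $t>1$ it is affine in each $v_i\in[0,1]$, $i\ge2$. Hence $\Phi_s(v)=\E\,C_{1+Z}$, where $Z$ is a sum of independent Bernoulli variables with means $v_2,\dots,v_N$, and $C_n$ is the value of $\Phi_s$ at a $0$--$1$ vector with $n$ ones.

Let $U$ be the minimum of $n$ independent uniform variables on $[0,1]$. The event $1/U>t$ has probability $1-(1-1/t)_+^n$, so
\[
C_n=(1-s)\E U^{-s}=(1-s)\,n\int_0^1x^{-s}(1-x)^{n-1}dx=\prod_{k=2}^n\frac k{k-s}.
\]
The average of the convex function $1/x$ over an interval centred at $k-s/2$ increases with the length of the interval. Comparing the lengths $s$ and $1$ gives
\[
\ln\frac k{k-s}\le s\ln\frac{k+(1-s)/2}{k-1+(1-s)/2}.
\]
Telescoping yields $C_n\le(1+2(n-1)/(3-s))^s$. Since $\E Z=R$, Jensen's inequality gives the second upper bound.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
We first show that (C) implies (V). Since $\Phi_s(c_j(r))\ge\hat\kappa^sr^s$, letting $r\to\infty$ in (C) gives $\hat\kappa^s\le\bar\kappa$. Given $v$, choose $j$ maximizing $\alpha_j^{-1}(\sigma_j(v_j))$. Then $\eta_{il}(v_l)\le\eta_{ij}(v_j)$ for all $i,l$. Consequently,
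\[
\Gamma(v)\le\hat\kappa v\vee c_j(v_j),\qquad \hat\kappa v\wedge c_j(v_j)\ge\hat\kappa v_j\mathbf e_j.
\]
Lemma~\ref{lem:Phi}(ii) and $v_j^s\le\Phi_s(v)$ now give
\begin{align*}
\Phi_s(\Gamma(v))&\le\hat\kappa^s\Phi_s(v)+\Phi_s(c_j(v_j))-\hat\kappa^sv_j^s\\
&\le\hat\kappa^s\Phi_s(v)+(\bar\kappa-\hat\kappa^s)v_j^s+\bar\psi\le\bar\kappa\Phi_s(v)+\bar\psi.
\end{align*}

Let $v=V(z)$. Under (V), inequality~\eqref{drift} and Lemma~\ref{lem:Phi}(i) give $\E[\B(z')\mid z]\le\Phi_s(\Gamma(v))$. Under (R), we use $\Gamma(v)\le\Gamma(\|v\|\one)$ and Lemma~\ref{lem:max} to get $\E[\B(z')\mid z]\le G_s(\Gamma(\|v\|\one))^s$. In both cases the result is at most $\bar\kappa\B(z)+\bar\psi$.

Monotonicity gives $\B\le\Psi(\tilde\gamma)$ on $\X_0$, and $\Psi(v)\ge\|v\|^s$ gives $\B\ge\lambda_*^s$ on $\X_1^\cup$. For any $\kappa\in(\bar\kappa,1)$, the quantity $\bar\kappa\B+\bar\psi$ is a convex combination of $\kappa\B$ and $\psi:=\kappa\bar\psi/(\kappa-\bar\kappa)$. It is therefore at most their maximum, which proves the ABC property. Lemma~\ref{lem:kus} gives~\eqref{bound}.
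\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:lin})}
(a) Take $\sigma_i=\bar\alpha_i\Id$. Then $\eta_{ij}=g_i\Id$, so $\Gamma(r\one)\le ra\vee\tilde\psi$. In Lemma~\ref{lem:max}, split the indices according to whether $ra_i\ge\tilde\psi_i$, and bound $\max_iY_i^s$ by the sum of the two partial maxima. This gives
\begin{equation}\label{split}
G_s(\Gamma(r\one))^s\le G_s(a)^sr^s+G_s(\tilde\psi)^s\le G_s(a)^sr^s+|\tilde\psi|_1^s,
\end{equation}
where the last step uses $\E\|Y\|^s\le(\E|Y|_1)^s$. If $G_0(a)<1$, then $G_s(a)<1$ for small $s$.

(b) Take $\sigma_i=\bar\alpha_i(\theta+g_i)\Id$. Identifying linear maps with their slopes, we have $\eta_{jj}=g_j$ and
\begin{equation}\label{scale}
\eta_{ij}=\frac{g_i(\theta+g_j)}{\theta+g_i}\le\max\{g_i,g_j\}\le\hat\kappa,\qquad \sum_{i\ne j}\eta_{ij}=\theta.
\end{equation}
Thus $c_j(r)=ru\vee\tilde\psi$, where $u$ has largest entry $u_j=\hat\kappa$ and its other entries sum to $\theta$. Lemma~\ref{lem:Phi}(ii) and (iii) give the inequality in (C) with the rate~\eqref{rates}. The first expression in that minimum is below one for small $s$ if $\ln\hat\kappa+\theta/(2\hat\kappa)<0$. The second is below one for small $s$ if $\hat\kappa+2\theta/3<1$.

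(c) Take $\sigma_i=\Id/d_i$, where $d>0$ is a left Perron vector of $K^0$. The matrix $L=[d_iK^0_{ij}/d_j]$ has column sums one. Each column has at least two positive entries, so all entries are below one. For $v\ne0$ put $u_i=\max_jL_{ij}v_j$. Then
\begin{equation}\label{cols}
\Pi(u/t)\ge\prod_j\prod_i(1-L_{ij}v_j/t)_+\ge\prod_j\Big(1-\sum_iL_{ij}v_j/t\Big)_+=\Pi(v/t).
\end{equation}
For $t$ in the nonempty interval $(\|u\|,\|v\|)$, the left side is positive and the right side is zero. Hence $\Phi_{1/2}(u)<\Phi_{1/2}(v)$. By continuity, homogeneity and compactness, $\Phi_{1/2}(u)\le c\,\Phi_{1/2}(v)$ for all $v$, with $c<1$ depending only on $K^0$. Since $\Gamma(v)\le(1+\varepsilon)u\vee\tilde\psi$, condition (V) holds with $s=1/2$ and $\bar\kappa=c\sqrt{1+\varepsilon}$ for small $\varepsilon$.
\end{proof}

\noindent\textbf{Test networks.}
The remaining proofs share one construction. Given the data and linear scalings, take single-mode subsystems with
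\[
X_i=\R_{\ge0},\qquad X_{0i}=\{\tilde\gamma_i\},\qquad X_{1i}=[\tilde\lambda_i,\infty),\qquad \B_i=\sigma_i(x_i).
\]
Subsystem $i$ sends $\alpha_i^{-1}(\sigma_i(x_i))$ along each outgoing link, and the noises are uniform on $[0,1)$. Any transition rule with $\E[x_i'\mid x]\le\Gamma_i(x)$ that depends only on $(x_i,w_i,\varsigma_i)$ makes $\B_i$ an APBC with the given data. In a fully connected network, $(x_i,w_i)$ determines all of $x$.

For fully connected linear gains, let $L_{ij}>0$ be the slope of $\kappa_{ij}$. Write $M=\|x\|$, and call the least $j$ with $x_j=M$ the \emph{leader}. Suppose a rule makes $M(k)$ unbounded almost surely. Override it by $x_i'=L_{ij}M$, with $j$ the leader, whenever $M\ge\|\tilde\lambda\|/\min_{i,l}L_{il}$. The resulting network reaches $\X_1^\cap$ almost surely. To prove that gains are unsafe, it therefore suffices to make $M(k)$ unbounded.

\begin{proof}\textbf{(Theorem~\ref{thm:sharp})}
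We first show that the gains are unsafe if every column of $L$ has $G_0\ge1$. Sort the leader's column as $m_1\ge\dots\ge m_N$, and let $\tau_n$ be given by~\eqref{G} with $s=0$. The subsystem in position $n$ moves to $\xi_nM$. Here $\xi_1=m_1$. For $n\ge2$, independently, $\xi_n=\ee\tau_{n-1}$ with probability $q_n=m_n/(\ee\tau_{n-1})$, and $\xi_n=0$ otherwise. This rule is admissible, since $\E\xi_n=m_n$.

The nonzero values of the $\xi_n$ increase with $n$. By induction,
\[
\E\ln\max_{i\le n}\xi_i=(1-q_n)\ln\tau_{n-1}+q_n\ln(\ee\tau_{n-1})=\ln\tau_n.
\]
So $\ln M(k)$ is a submartingale with bounded increments. It converges to a finite limit almost surely on the event that it is bounded above. On the other hand, the increment $\ln(\ee\tau_{N-1})>\ln\tau_N\ge0$ has conditional probability $q_N>0$. There are finitely many columns, so by the conditional Borel--Cantelli lemma the increments exceed a fixed positive number infinitely often. Thus $M(k)$ is unbounded almost surely.

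(a) With $\sigma_i=\bar\alpha_i\Id$, every column of $L$ equals $a$. Hence the gains are unsafe if $G_0(a)\ge1$. If $G_0(a)<1$, Theorems~\ref{thm:main} and~\ref{thm:lin} give $\delta_\infty<1$ for small $\gamma_i$, so they are not unsafe.

(b) With the scaling in~\eqref{scale}, every column has largest entry $\hat\kappa$, and its other entries sum to $\theta$. By~\eqref{Gbounds}, its value of $G_0$ is at least $\hat\kappa+\theta/\ee\ge1$.

(c) Keep this scaling. Since $\nu\ln(1/\nu)/(1-\nu^2)\to1/2$ as $\nu\uparrow1$, we can fix $\nu\in(0,1)$ with
\begin{equation}\label{nu}
C\nu\ln(1/\nu)>1-\nu^2.
\end{equation}
The leader $j$ moves to $\hat\kappa M$. For $i\ne j$ put $u_i=\max\{\hat\kappa x_i,L_{ij}M\}\le\hat\kappa M$. Independently, subsystem $i$ jumps to $\hat\kappa M/\nu$ with probability $\nu u_i/(\hat\kappa M)$, and otherwise moves to $0$. Its mean is $u_i\le\Gamma_i(x)$.

Let $I_k$ be the indicator that some jump occurs in step $k$. Then
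\[
\ln M(k)=\ln M(0)+k\ln\hat\kappa+\ln(1/\nu)\sum_{n=1}^kI_n.
\]
The jump probabilities sum to at least $\nu\theta$. So a jump always has conditional probability at least $q:=1-\exp(-\nu C(1-\hat\kappa))$. Just after a jump, the former leader sits at $\nu$ times the new maximum, and it jumps next with probability at least $\nu^2$. Hence the conditional mean of $I_{k+1}$ is at least $q(1-I_k)+\nu^2I_k$. The strong law for bounded martingale differences gives, almost surely,
\[
\liminf_{k\to\infty}\frac1k\sum_{n=1}^kI_n\ge\frac q{1-\nu^2+q}.
\]
Thus $M(k)\to\infty$ provided that
\[
\ln\hat\kappa+\frac{q\ln(1/\nu)}{1-\nu^2+q}>0.
\]
The left side depends only on $\hat\kappa$, $C$ and $\nu$. Divided by $1-\hat\kappa$, it tends to $-1+C\nu\ln(1/\nu)/(1-\nu^2)$ as $\hat\kappa\uparrow1$. This limit is positive by~\eqref{nu}.
\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor})}
For $m=\one$ and $s=0$, recursion~\eqref{G} gives $\tau_n=1/a_n^*$. Hence $G_0(a\one)=a/a_N^*$. The derivation of~\eqref{split} applies whenever $\Gamma(r\one)\le ra\one\vee\tilde\psi$, which proves the first claim. The second is Theorem~\ref{thm:sharp}(a). Finally, $\tau_n\to\infty$ by~\eqref{Gbounds}, so $\tau_n-\tau_{n-1}\to1/\ee$ and $\tau_N/N\to1/\ee$.
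\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:add})}
Scale by a left Perron vector so that every column of $L$ sums to $\varrho=\spr K>1$. For each $j$, partition $[0,1)$ into intervals $J_{1j},\dots,J_{Nj}$ of lengths $L_{ij}/\varrho$. With $j$ the leader, put $x_i'=\varrho M$ if $\varsigma_i\in J_{ij}$, and $x_i'=0$ otherwise. The mean of $x_i'$ is $L_{ij}M$. For large $M$, override the rule as above.

If $\varsigma_1=\dots=\varsigma_N$, then $M'=\varrho M$ until the override applies. So $\X_1^\cap$ is reached by a deterministic time $T_0$, which proves (a).

The one-step expectation of $\sum_ib_i(z_i)$ depends only on the marginal laws of the noises. If such a function satisfies the hypotheses of Lemma~\ref{lem:kus} for independent noises, it also satisfies them for the shared noise. By (a), its bound is then at least one for $T\ge T_0$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:exit})}
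(a) By Lemma~\ref{lem:max}, each $\phi_k$ is nondecreasing with values in $[0,1]$. We claim that, from any $z$, the probability that $\|V\|$ reaches $[\lambda_*,\infty)$ within $k$ steps is at most $\phi_k(\|V(z)\|)$. This is clear if $k=0$ or $\|V(z)\|\ge\lambda_*$. For $r=\|V(z)\|<\lambda_*$, the induction step follows from~\eqref{drift} and Lemma~\ref{lem:max}:
\[
\E[\phi_k(\|V(z')\|)\mid z]\le\HH_{\phi_k}(\Gamma(r\one))=\phi_{k+1}(r).
\]

Under the additional hypotheses, $\Gamma(x)=\Gamma(\|x\|\one)$. Add to each subsystem of the test network a clock that starts at zero and enters neither $\B_i$ nor the outputs. At time $k<T$ and level $M<\lambda_*$, draw the $x_i'$ from two-point laws that come within $\varepsilon$ of $\HH_{\phi_{T-k-1}}(\Gamma(M\one))$ in Lemma~\ref{lem:max}. This is needed at only finitely many reachable states, and we set $x_i'=0$ elsewhere. Backward induction gives $\delta_T\ge\phi_T(\|\tilde\gamma\|)-T\varepsilon$.

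(b) We have $\Pi(\Gamma(v))\ge\Pi(\tilde\psi)\Pi(v)$ for all $v$. This is trivial if $\|v\|\ge1$, and otherwise it follows from the column hypothesis as in~\eqref{cols}. Let $S_k(z)$ be the probability, starting from $z$, that $\|V\|<1$ at times $1,\dots,k$. We claim that
\[
S_k(z)\ge\Pi(\Gamma(V(z)))\,\Pi(\tilde\psi)^{k-1}.
\]
By~\eqref{drift} and~\eqref{prod}, $S_1(z)\ge\E[\Pi(V(z'))\mid z]\ge\Pi(\Gamma(V(z)))$. Since $\Pi(v)=0$ for $\|v\|\ge1$, the induction hypothesis gives
\[
S_{k+1}(z)\ge\Pi(\tilde\psi)^k\,\E[\Pi(V(z'))\mid z]\ge\Pi(\tilde\psi)^k\,\Pi(\Gamma(V(z))).
\]
This proves the claim. The bound follows because $V\le\tilde\gamma$ on $\X_0$ and $\|\tilde\gamma\|<1$.

For equality, take the test network in which $x_i'=1$ with probability $\min\{1,\Gamma_i(x)\}$, and $x_i'=0$ otherwise. This rule uses only the given links. The network survives the first step with probability $\Pi(\Gamma(\tilde\gamma))$, and is then at $x=0$. It survives each later step with probability $\Pi(\tilde\psi)$.
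\end{proof}

\end{document}
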